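# A SHORT PROOF OF THE INTERPOINT COMPARISON THEOREM OF MAA, PEARL AND BARTOSZYŃSKI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maa, Pearl and Bartoszyński showed that two distributions coincide if the within-sample and between-sample values of a nonnegative function $h$, vanishing exactly on the diagonal, have a common law. Their result covers discrete distributions and, when $h$ is continuous, translation invariant and absolutely homogeneous, distributions on $\mathbb R^k$ with square-integrable densities. We give a short proof of both cases. The discrete case is a sum of squares. In the continuous case, one linear change of variables shows that distinct densities would produce uncountably many nonzero orthogonal vectors in a separable Hilbert space.

*AMS 2020 subject classification.* Primary 62H05.
*Key words and phrases.* Interpoint distances, two-sample problem, orthogonality, separability.

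## 1. Introduction.

Many multivariate two-sample procedures use the data only through distances between observations. Maa, Pearl and Bartoszyński (1996) justified this practice, for discrete distributions and for square-integrable densities $f$ and $g$, by proving that the two within-sample laws and the between-sample law of a suitable comparison $h$ all agree only when the populations do. For densities, they divide each of the three probabilities $P(h<t)$ by $t^k$, find the limits as $t\downarrow0$ from a Lebesgue-point assumption and a differentiation theorem for regularly shrinking sets, and finish with the equality case of the Schwarz inequality. Betken, Marjanovic and Proksch (2025) extended this method to certain nonhomogeneous $h$, which we do not treat. They use Lebesgue differentiation and dominated convergence, and assume a bound on the local oscillation of the densities.

For the Euclidean distance there is another route, through the energy distance or a Gaussian kernel [Baringhaus and Franz (2004), Sejdinovic, Sriperumbudur, Gretton and Fukumizu (2013)]. It does not reach every $h$ in the theorem. For instance, no nonconstant continuous function of the maximum norm is positive definite when $k\ge3$ [Misiewicz (1989); see also Koldobsky (2009)].

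This note proves the full theorem without a limit in $t$, a differentiation theorem or a Fourier transform. We observe that $t^{-k}P(h<t)$ is exactly an inner product for every $t>0$, so that the hypothesis becomes a statement of orthogonality. Apart from Fubini's theorem and a linear substitution, we use only the separability of $L^2$. Two ingredients are borrowed. The combination "within plus within minus twice between" is that of the energy distance, and Betken, Marjanovic and Proksch apply it to the same probabilities. The closing step is the classical one which shows that a self-adjoint operator on a separable Hilbert space has at most countably many eigenvalues. We know of no earlier use of it for this problem.

Section 2 contains the proof. Section 3, which is not needed for it, derives a scalar goodness-of-fit criterion for square-integrable densities.

## 2. Main result.

Throughout, $\mathbf X_1,\mathbf X_2,\mathbf X_3\sim F$ and $\mathbf Y_1,\mathbf Y_2,\mathbf Y_3\sim G$ are independent, and $=_{\mathscr L}$ means equality in law. The condition under study is

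$$h(\mathbf X_1,\mathbf X_2)=_{\mathscr L}h(\mathbf Y_1,\mathbf Y_2)=_{\mathscr L}h(\mathbf X_3,\mathbf Y_3).\tag{1}$$

Since (1) clearly holds when $F=G$, each proof assumes (1) and deduces $F=G$.

**THEOREM 1.** *Suppose that $F$ and $G$ are concentrated on a countable set $S$, and that $h\colon S\times S\to[0,\infty)$ vanishes exactly on the diagonal. Then* (1) *holds iff $F=G$.*

PROOF. Expanding the square gives

$$\sum_{\mathbf x}\big(F\{\mathbf x\}-G\{\mathbf x\}\big)^2=P(\mathbf X_1=\mathbf X_2)+P(\mathbf Y_1=\mathbf Y_2)-2P(\mathbf X_3=\mathbf Y_3).\tag{2}$$

Each event on the right says that the corresponding value of $h$ is $0$. By (1) the three probabilities are equal, so the sum vanishes. □

If $F$ and $G$ are given on different countable sets, take $S$ to be their union. For densities, (2) reads $0=0$, and the following identity takes its place.

**LEMMA 1.** *Suppose that $h\colon\mathbb R^k\times\mathbb R^k\to[0,\infty)$ is a Borel function satisfying*

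$$h(a\mathbf x+\mathbf b,a\mathbf y+\mathbf b)=|a|\,h(\mathbf x,\mathbf y),\qquad a\in\mathbb R,\ \mathbf b\in\mathbb R^k,\tag{3}$$

*and that $B=\{\mathbf v:h(\mathbf 0,\mathbf v)<1\}$ has volume $\alpha\in(0,\infty)$. For $p\in L^2(\mathbb R^k)$ and $s\in\mathbb R$, put*

$$p_s(\mathbf z,\mathbf v)=p(\mathbf z+s\mathbf v),\qquad(\mathbf z,\mathbf v)\in\mathbb R^k\times B.$$

*Then, in the real Hilbert space $H=L^2(\mathbb R^k\times B)$, we have $\|p_s\|^2=\alpha\int p^2$, and for $q\in L^2(\mathbb R^k)$ and $t>0$,*

$$\langle p_s,q_{s+t}\rangle=t^{-k}\iint_{\{h(\mathbf x,\mathbf y)<t\}}p(\mathbf x)q(\mathbf y)\,d\mathbf x\,d\mathbf y.\tag{4}$$

PROOF. For the norm, integrate over $\mathbf z$ first. For (4), substitute $\mathbf x=\mathbf z+s\mathbf v$ and $\mathbf y=\mathbf x+t\mathbf v$. This is a linear bijection of $\mathbb R^{2k}$ with determinant $t^k$. By (3), $h(\mathbf x,\mathbf y)=t\,h(\mathbf 0,\mathbf v)$, so $\mathbf v\in B$ iff $h(\mathbf x,\mathbf y)<t$. □

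REMARK 1. Maa, Pearl and Bartoszyński assume that $h$ is nonnegative and continuous, satisfies (3) and vanishes exactly on the diagonal. Every such $h$ has $0<\alpha<\infty$. Indeed, $B$ is open and contains $\mathbf 0$, and it is bounded because $h(\mathbf 0,\mathbf v)\ge m|\mathbf v|$, where $m>0$ is the minimum of $h(\mathbf 0,\cdot)$ on the unit sphere. The next theorem therefore contains their Theorem 2. Their Lebesgue-point assumption is not needed.

**THEOREM 2.** *Suppose that $F$ and $G$ have densities $f,g\in L^2(\mathbb R^k)$ and that $h$ is as in Lemma* 1. *Then* (1) *holds iff $F=G$.*

PROOF. Put $p=f-g$. Taking $a=-1$ and $\mathbf b=\mathbf x+\mathbf y$ in (3) shows that $h$ is symmetric. Hence, for $t>0$,

$$\begin{aligned}\Delta(t)&:=P\big(h(\mathbf X_1,\mathbf X_2)<t\big)+P\big(h(\mathbf Y_1,\mathbf Y_2)<t\big)-2P\big(h(\mathbf X_3,\mathbf Y_3)<t\big)\\&\phantom{:}=\iint_{\{h(\mathbf x,\mathbf y)<t\}}p(\mathbf x)p(\mathbf y)\,d\mathbf x\,d\mathbf y=t^k\langle p_s,p_{s+t}\rangle\qquad\text{for every }s.\end{aligned}\tag{5}$$

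By (1), $\Delta\equiv0$. Thus the uncountably many vectors $p_s$, $s\in\mathbb R$, are pairwise orthogonal, and each has squared norm $\alpha\int p^2$. Since $H$ is separable, this norm is zero. So $f=g$ a.e. □

To spell out the last step, the rational linear combinations of indicators of boxes with rational corners, restricted to $\mathbb R^k\times B$, form a countable dense subset of $H$. Orthogonal vectors of norm $c>0$ lie $c\sqrt2$ apart. The open balls of radius $c/2$ about them are therefore disjoint, and each contains a point of that countable set.

REMARK 2. The proof uses only the single equation $\Delta(t)=0$. It is enough to have this for all $t$ in some interval $(0,\varepsilon)$, since the family $p_s$, $0<s<\varepsilon$, is still uncountable. As in the original paper, independence is needed only within each of the three pairs in (1).

REMARK 3. Maa, Pearl and Bartoszyński also mention mixtures and monotone functions of $h$. Suppose that each of $F$ and $G$ is the sum of a discrete part and a part with a square-integrable density, and that $h$ is as in Remark 1. Identity (2) is valid for all distributions on $\mathbb R^k$, so (1) forces the discrete parts to agree. Then $F-G$ has a density $p\in L^2$, and the proof of Theorem 2 applies to this $p$. Further, $h$ may be replaced by $\gamma\circ h$ for any strictly monotone $\gamma$, because this does not alter condition (1).

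## 3. Application.

The original theorem arose from fitting a simulation model by aligning the three laws in (1). Lemma 1 shows that, at the population level, one number suffices to measure the fit. Let

$$\psi(u)=\int_u^\infty t^{-k}e^{-t}\,dt$$

and

$$Q=E\psi\big(h(\mathbf X_1,\mathbf X_2)\big)+E\psi\big(h(\mathbf Y_1,\mathbf Y_2)\big)-2E\psi\big(h(\mathbf X_3,\mathbf Y_3)\big).$$

*Under the assumptions of Theorem* 2, *these expectations are finite and $Q\ge0$, with equality iff $F=G$.*

To see this, note that by Tonelli's theorem and Lemma 1,

$$E\psi\big(h(\mathbf X_3,\mathbf Y_3)\big)=\int_0^\infty e^{-t}\langle f_0,g_t\rangle\,dt\le\|f_0\|\,\|g_0\|<\infty.$$

The other two expectations are bounded in the same way, and (5) gives $Q=\int_0^\infty e^{-t}\langle p_s,p_{s+t}\rangle\,dt$ for every $s$. For $r\ge0$, put $A_r=\int_r^\infty e^{-s}p_s\,ds$. Since $\langle|p_s|,|p_{s'}|\rangle\le\alpha\int p^2$, Fubini's theorem shows that $A_r\in H$ and

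$$\|A_r\|^2=2\int_r^\infty\!\!\int_0^\infty e^{-2s-t}\langle p_s,p_{s+t}\rangle\,dt\,ds=e^{-2r}Q.$$

Hence $Q\ge0$, and clearly $Q=0$ when $F=G$. Conversely, if $Q=0$, then

$$\int_r^\infty e^{-t}t^{-k}\Delta(t)\,dt=\langle p_0,A_r\rangle=0\qquad\text{for every }r\ge0.$$

So $\Delta$ vanishes almost everywhere on $(0,\infty)$, and hence everywhere by left continuity. Remark 2 gives $F=G$.

Thus, for square-integrable densities, $Q$ plays the part of the energy distance for any norm, including the maximum norm. This is consistent with Misiewicz's theorem because $\psi$ is unbounded at $0$. For $k\ge2$ the singularity has order $u^{1-k}$, and the positive definiteness of this power of a norm is well known in convex geometry [see Gardner, Koldobsky and Schlumprecht (1999)]. The singularity can give $\psi(h)$ infinite variance, and we make no claim about the sampling behavior of estimates of $Q$.
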